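# Compression without Slowdown for Decentralized Saddle Point Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Compressed methods for decentralized saddle point problems send shorter messages but need more iterations. Their guarantees on the total traffic of a link therefore do not improve on the $\mathcal O(d\kappa_f\log\frac1\epsilon)$ numbers sent by the uncompressed extragradient method, where $d$ is the dimension and $\kappa_f=L/\mu$ is the condition number. We give a method for smooth, unconstrained, strongly convex-strongly concave problems that keeps the optimal $\mathcal O(\kappa_f\log\frac1\epsilon)$ gradient steps and sends only
$$\mathcal O\Big(d\,\frac{\bar L}{\mu}\,\log^3\frac{2L}{\bar L}\,\log\frac1\epsilon\Big)$$
numbers per link. Here $\bar L$ bounds the *mean* singular value of the Hessian and can be as small as $L/d$. The result holds on every connected graph, for arbitrarily heterogeneous nodes and nonlinear coupling. The singular vectors of the Hessian may vary freely from point to point. For generalized linear games the traffic falls from $d\kappa_f$ to $\tilde{\mathcal O}(d+\kappa_f)$. We also treat stochastic and finite sum oracles, and give an accelerated version for minimization.

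## 1 Introduction

We consider the saddle point problem
$$\min_{x\in\mathbb R^{d_x}}\max_{y\in\mathbb R^{d_y}} f(x,y):=\frac1m\sum_{i=1}^m f_i(x,y),\tag{SPP}$$
where $f$ is smooth, strongly convex in $x$ and strongly concave in $y$. The function $f_i$ is known only to node $i$ of a connected undirected graph. Nodes exchange messages with their neighbors in synchronous rounds and share a random seed.

Sharma, Narayanan and Balamurugan [1] introduced compressed methods for this setting. With compression factor $\delta$, their linearly convergent method takes $\mathcal O((1+\delta)\max\{\kappa_f^2,\sqrt\delta\kappa_f^2\kappa_g,\kappa_g\}\log\frac1\epsilon)$ iterations, where $\kappa_g$ is the condition number of the graph. They leave the optimal dependence on $\kappa_f$ and $\kappa_g$ open. However, a sparsified message has about $d/(1+\delta)$ entries. The factor $1+\delta$ would thus cancel the saving even if that dependence were optimal. We address the underlying question: *can compression reduce the total traffic without increasing the number of iterations?*

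**Our Contributions.** Let $\bar L$ bound the mean singular value of $\nabla^2f$ at every point, and put $\bar\kappa_f=\bar L/\mu$.

1. We design a Nested Extragradient method with Compression (C-NEG). It takes $\mathcal O(\kappa_f\log\frac1\epsilon)$ steps and has traffic $\tilde{\mathcal O}(d\bar\kappa_f)$ (Theorem 4.1). Compression by a factor of nearly $L/\bar L$ thus costs only a constant factor in iterations, even with two nodes.
2. With messages of $d/(1+\delta)$ numbers, C-NEG takes $\tilde{\mathcal O}(\kappa_f\sqrt{\kappa_g}+(1+\delta)\bar\kappa_f)$ rounds (Corollary 4.2). The compression factor multiplies neither $\kappa_f$ nor $\kappa_g$. The traffic bound also holds in bits (Corollary 4.3).
3. With stochastic gradients, C-NEG has linear speedup in $m$. For finite sums it has an accelerated variance reduction rate (Theorem 5.1).
4. For general strongly convex minimization, a variant takes $\tilde{\mathcal O}(\sqrt{\kappa_f})$ steps and has traffic $\tilde{\mathcal O}(d\sqrt{\bar\kappa_f})$ (Theorem 6.1).

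Unlike [1], we do not cover constraints or nonsmooth regularizers.

**Notations.** Write $z=(x,y)$, $d=d_x+d_y$, $F_i=(\nabla_xf_i,-\nabla_yf_i)$ and $F=\frac1m\sum_iF_i$. The saddle point $z^\star$ satisfies $F(z^\star)=0$. If the nodes hold vectors $v^i$, then $v$ denotes their average. The nuclear norm is $\|\cdot\|_*$. The graph has diameter $D$. For a gossip matrix $W$, $\kappa_g$ is the ratio of the largest and smallest nonzero eigenvalues of $I-W$. *Traffic* is the total number of scalars carried by the busiest link. We assume $\|z_0-z^\star\|\le R$ and $0<\epsilon\le R^2$, and put $\mathcal L=\log(2R^2/\epsilon)$. The notation $\tilde{\mathcal O}$ hides logarithmic factors.

**Paper Organization.** Section 2 describes the algorithm and Section 3 the assumptions. Sections 4–6 state the results, and Section 7 compares them with earlier work. Proofs are in the appendices.

## 2 A Nested Extragradient Algorithm to Solve Problem (SPP)

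All communication goes through one procedure. For $k<d$, the nodes use the shared seed to draw a fresh $d\times k$ matrix $G$ with independent standard normal entries. They average the vectors $G^\top v^i\in\mathbb R^k$ along a breadth-first spanning tree. Every node then forms
$$\mathrm{COMM}_k(v)=\tfrac1kGG^\top v .$$
For $k\ge d$ they average the $v^i$ directly, so $\mathrm{COMM}_k(v)=v$. One call has traffic $2\min\{k,d\}$.

The error of a short sketch is about $\sqrt{d/k}$ times longer than $v$. We tolerate this error temporarily and discard it on a dyadic schedule. Below, $\mathcal G_i(z)$ is an unbiased estimate of $F_i(z)$.

> **Algorithm 1: NEG$(j,c)$.** All nodes know the point $c$. Node $i$ returns a vector $\Delta^i$.
>
> *If $j=0$:*
> 1. $v^i=-\eta\,\mathcal G_i(c)$.
> 2. $z=c+\mathrm{COMM}_{k_0}(v)$.
> 3. Return $\Delta^i=-\eta\,\mathcal G_i(z)$.
>
> *If $j\ge1$:*
> 1. $(\Delta_1^i)_i=\mathrm{NEG}(j-1,c)$.
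> 2. $c'=c+\mathrm{COMM}_{k_{j-1}}(\Delta_1)$.
> 3. $(\Delta_2^i)_i=\mathrm{NEG}(j-1,c')$.
> 4. Return $\Delta^i=\omega(\Delta_1^i+\Delta_2^i)$.

> **Algorithm 2: C-NEG.** For epochs $t=0,\dots,T-1$:
> 1. $(\Delta^i)_i=\mathrm{NEG}(J,z_t)$.
> 2. $z_{t+1}=z_t+\mathrm{COMM}_d(\Delta)$.

Two features of Algorithm 1 matter. The returned vector contains $\Delta_1$ itself rather than its sketch, so sketch errors do not accumulate. Also, the factor $\omega<1$ damps the motion at every time scale, which pays for the effect of the sketch error on the second call. We take $\omega^J\ge1/e$, so all levels of damping together cost only a constant factor.

The parameters are determined by a target saving $S\in[1,L/\bar L]$ and a horizon $H\in[S,\kappa_f]$:
$$\begin{gathered}\Lambda=8+\log_2H,\qquad \alpha=\frac1\Lambda,\qquad \omega=\frac1{1+\alpha},\qquad \eta=\frac1{4L},\\ J=\Big\lfloor\log_2\frac{64H}{\Lambda^2}\Big\rfloor,\qquad k_j=2^j\Big\lceil\frac{256\Lambda^2d}{S}\Big\rceil .\end{gathered}\tag{1}$$

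## 3 Assumptions

The following assumptions hold throughout. They concern only the average function $f$.

**Assumption 3.1.** The function $f$ is twice continuously differentiable, $\mu$-strongly convex in $x$ and $\mu$-strongly concave in $y$.

**Assumption 3.2.** For every $z$, $\|\nabla^2f(z)\|\le L$ and $\|\nabla^2f(z)\|_*\le\tau:=d\bar L$.

Every $L$-smooth function satisfies Assumption 3.2 with $\bar L=L$. Decreasing the constants if necessary, we assume $\mu\le\bar L\le L\le d\bar L$. The proofs use only that $F$ is $C^1$ and $\mu$-strongly monotone, with $\|\nabla F\|\le L$ and $\|\nabla F\|_*\le\tau$. Sections 4 and 5 therefore also apply to monotone equations.

**Example (generalized linear games).** Let
$$f(x,y)=\frac1N\sum_{l=1}^N\psi_l(a_l^\top x,b_l^\top y)+\frac\mu2\|x\|^2-\frac\mu2\|y\|^2,$$
where $\|a_l\|,\|b_l\|\le1$ and each $\psi_l$ is convex-concave with $\|\nabla^2\psi_l\|\le1$. The Hessian of each term $\psi_l(a_l^\top x,b_l^\top y)$ has rank at most two. We may thus take $\kappa_f=1+1/\mu$ and $d\bar\kappa_f=d+2/\mu$, for any number of samples in any position.

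## 4 General Stochastic Setting

> **General stochastic oracle.** A sample at node $i$ and point $z$ has mean $F_i(z)$ and variance at most $\sigma^2+\ell^2\|z-z^\star\|^2$. Samples are independent. In epoch $t$, $\mathcal G_i(z)$ is the average of $B_t$ fresh samples.

This covers mean-square smooth samples with bounded variance at $z^\star$, as in [1]. Exact gradients correspond to $\sigma=\ell=0$.

**Theorem 4.1.** *Run C-NEG with $S=H=L/\bar L$ and with the values of $B_t$ and $T$ given in Appendix C. Then $E\|z_T-z^\star\|^2\le\epsilon$. The method makes $\mathcal O(\kappa_f\mathcal L)$ calls to COMM, and its traffic is*
$$\mathcal O\big(d\,\bar\kappa_f\log^3(2L/\bar L)\,\mathcal L\big).$$
*The number of gradient samples per node is*
$$\mathcal O\Big(\Big(\kappa_f+\frac{\ell^2}{m\mu^2}\Big)\mathcal L+\frac{\sigma^2}{m\mu^2\epsilon}\Big).$$

No call averages more than $d$ numbers, so the traffic is also never worse than $\mathcal O(d\kappa_f\mathcal L)$.

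**Corollary 4.2.** *If a link carries $b$ numbers per round, the number of rounds in Theorem 4.1 is*
$$\mathcal O\Big(\Big(D\kappa_f+\frac db\,\bar\kappa_f\log^3\frac{2L}{\bar L}\Big)\mathcal L\Big).$$
*Moreover, $D=\mathcal O(\sqrt{\kappa_g}\log m)$.*

**Corollary 4.3.** *Suppose that gradients are exact and that $\|F_i(z)\|\le ML(R+\|z-z^\star\|)$ for all $i,z$ and some $M\ge1$. With rounded messages, C-NEG attains $E\|z_T-z^\star\|^2\le2\epsilon$ within the bounds of Theorem 4.1. Each transmitted number has expected length $\mathcal O(\log^2(2d)+\log(mM\kappa_fR^2/\epsilon))$ bits.*

Even for $\kappa_f=1$, two nodes must exchange $\Omega(d\log(R^2/\epsilon))$ bits to locate the solution [6]. Corollary 4.3 is therefore optimal up to logarithmic factors whenever $\bar\kappa_f$ is polylogarithmic. This includes every generalized linear game with $\kappa_f\le d$. Solving such a game costs about as much communication as transmitting its solution once.

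## 5 Finite Sum Setting

Now let $F_i=\frac1n\sum_{l=1}^nF_{il}$, where
$$\frac1{mn}\sum_{i,l}\|F_{il}(z)-F_{il}(z')\|^2\le\ell^2\|z-z'\|^2\quad\text{for all }z,z'.$$
We assume $\ell\le\sqrt{mn}\,L$. Otherwise Theorem 4.1 with exact gradients already gives the bounds below.

> **Variance reduced oracle.** Node $i$ computes $F_i(z_t)$ at the start of epoch $t$. For each query it draws $B$ independent uniform indices $l$. It returns the average of the vectors $F_{il}(z)-F_{il}(z_t)+F_i(z_t)$.

**Theorem 5.1.** *Take $H=\min\{\kappa_f,\sqrt{mn}\,L/\ell\}$, $S=\min\{H,L/\bar L\}$ and $B=\lceil256H\ell^2/(mL^2)\rceil$. Then C-NEG attains $E\|z_T-z^\star\|^2\le\epsilon$ with $\mathcal O(\kappa_f\mathcal L)$ calls to COMM. The number of component gradients per node and the traffic are, respectively,*
$$\mathcal O\Big(\Big(\kappa_f+\Lambda^2\Big(n+\sqrt{\frac nm}\,\frac\ell\mu\Big)\Big)\mathcal L\Big)\quad\text{and}\quad\mathcal O\Big(d\Big(\bar\kappa_f+\frac{\ell}{\mu\sqrt{mn}}\Big)\Lambda^3\mathcal L\Big).$$

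Apart from $\Lambda^2$ and the term $\kappa_f$, the work per node is the single-machine rate $mn+\sqrt{mn}\,\ell/\mu$ of [15] divided by $m$.

## 6 Minimization Setting

When the variable $y$ is absent, the same recursion can be built on an accelerated gradient step.

**Theorem 6.1.** *Let $d_y=0$, let gradients be exact, and let $\epsilon\in(0,1)$. The method of Appendix E finds $x$ with $Ef(x)-f^\star\le\epsilon(f(x_0)-f^\star)$. It uses $\mathcal O(\sqrt{\kappa_f}\log(2\bar\kappa_f)\log\frac2\epsilon)$ gradients per node and as many calls to COMM. Its traffic is*
$$\mathcal O\big(d\sqrt{\bar\kappa_f}\,\log^3(2\kappa_f)\log\tfrac2\epsilon\big).$$

## 7 Related Work

| Problem | Algorithm | Steps | Traffic |
|---|---|---|---|
| Saddle point | C-DPSVRG [1] | $(1+\delta)\kappa_f^2$ at best | $d\kappa_f^2$ at best |
| Saddle point | Kovalev et al. [2] | $\kappa_f$ | $d\kappa_f\sqrt{\kappa_g}$ |
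| Saddle point | Extragradient [5] on a tree | $\kappa_f$ | $d\kappa_f$ |
| Saddle point | MASHA1 [3] (server, uplink only) | $m+\sqrt m\,\kappa_f$ | $d(1+\kappa_f/\sqrt m)$ |
| Saddle point | **Theorem 4.1** | $\kappa_f$ | $d\bar\kappa_f$ |
| Minimization | Accelerated gradient [17] on a tree | $\sqrt{\kappa_f}$ | $d\sqrt{\kappa_f}$ |
| Minimization | CORE-GD [7], if $\nabla^2f\preceq A$ everywhere | $\kappa_f$ | $\operatorname{tr}(A)/\mu$ |
| Minimization | **Theorem 6.1** | $\sqrt{\kappa_f}$ | $d\sqrt{\bar\kappa_f}$ |

*Table 1: Guarantees with exact gradients. Logarithmic factors are omitted.*

**Distributed saddle point problems.** Kovalev et al. [2] obtain optimal rounds for uncompressed decentralized variational inequalities. Beznosikov et al. [3] reduce the uplink traffic to a server by averaging independent compression errors. That gain is at most of order $\sqrt m$, and He, Huang and Yuan [4] prove a corresponding limit for minimization. Our gain comes from the spectrum and does not depend on $m$. It is consistent with worst-case lower bounds, which allow $\bar L=L$ or an adversarial compressor.

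**Spectral bounds for minimization.** The closest work is CORE [7]. It uses the same shared Gaussian sketch and obtains a trace bound when one fixed matrix dominates all Hessians. For quadratics, its accelerated version has traffic governed by $\sum_i\sqrt{\lambda_i/\mu}$, where the $\lambda_i$ are the Hessian eigenvalues. This can be smaller than the bound of Theorem 6.1, which however holds for nonquadratic functions. Spectral structure is also exploited in [8, 9]. These analyses rely on a decrease in function value or on linear dynamics, and neither is available for (SPP). We know of no earlier bound of this type for saddle point problems.

## 8 Conclusion

The traffic needed to solve a smooth decentralized saddle point problem is bounded in terms of the mean curvature, at no cost in the order of the iteration count. We have not proved that $d\bar\kappa_f$ is optimal when $\bar\kappa_f$ is large. The extension to proximal terms is also open. The study is theoretical: the constants are not optimized, and a dense sketch costs $\mathcal O(dk)$ local operations.

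## Appendix A. Basic Results and Inequalities

**Parameters.** Put $\eta_j=(2\omega)^j\eta$. From (1), $8\le\Lambda\le8\sqrt H$ and $S\le d$, we obtain
$$\alpha\le\tfrac18,\qquad 0\le J\le\Lambda,\qquad 32\alpha^2H<2^J\le64\alpha^2H\le\kappa_f,\qquad \omega^J\ge1/e,\tag{2}$$
$$k_j\ge2^{j-J}d,\qquad \frac{\eta_j\tau+2}{k_j}\le\frac{9\alpha^2}{1024}\le\frac{\alpha^2}{112}.\tag{3}$$

**Rounding.** To cover Corollary 4.3, we let each node round the coordinates of its message independently and without bias to a grid $\gamma\mathbb Z$. Sums are then computed exactly. Rounding adds to the output of COMM an error $e$ with $E[e\mid G]=0$ and $E\|e\|^2\le\upsilon^2:=d\gamma^2$. Outside Corollary 4.3 we take $\upsilon=0$.

**The sketch error.** Let $\zeta=\mathrm{COMM}_k(v)-v$, with $k<d$ and $v\ne0$. Let $\Pi$ be the projection onto $v^\perp$, and put $g=G^\top v/\|v\|$. Since $g$ and $\Pi G$ are independent,
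$$\zeta=\zeta_\parallel+\zeta_\perp+e,\qquad \zeta_\parallel=\Big(\frac{\|g\|^2}k-1\Big)v,\qquad \zeta_\perp\mid g\sim N(0,\varsigma^2\Pi),\qquad \varsigma=\frac{\|v\|\|g\|}{k}.$$
Thus $E\varsigma^2=\|v\|^2/k$, $E\|\zeta_\parallel\|^2=2\|v\|^2/k$ and $E\|\zeta_\perp\|^2=(d-1)\|v\|^2/k$. If $k\ge d$ or $v=0$, we set $\zeta_\parallel=\zeta_\perp=0$. In all cases,
$$E\zeta=0,\qquad E\|\zeta\|^2\le\frac{d+1}k\|v\|^2+\upsilon^2.\tag{4}$$

The next lemma shows that a monotone map responds to this error in proportion to its divergence, rather than to $d$.

**Lemma A.1.** *Let $P:\mathbb R^d\to\mathbb R^d$ be $C^1$, monotone and $1$-Lipschitz, with $\operatorname{tr}\nabla P\le r$. Fix $a\in\mathbb R^d$ and $\theta>0$. Put $q=P(a+\theta\zeta)-P(a)$ and $\mathcal E=(r+2)\|v\|^2/k+d\upsilon^2$. Then*
$$E\langle P(a+\theta\zeta),\zeta\rangle\le\frac1{2\theta}E\|q\|^2+\theta\mathcal E.\tag{5}$$
*If $P$ is firmly nonexpansive, then*
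$$E\langle P(a+\theta\zeta),\zeta\rangle\le2\theta\mathcal E,\qquad E\|q\|^2\le2\theta^2\mathcal E.\tag{6}$$

*Proof.* Since $E\zeta=0$, the left side of (5) equals $E\langle q,\zeta\rangle$. Young's inequality gives
$$E\langle q,\zeta_\parallel+e\rangle\le\frac1{2\theta}E\|q\|^2+\frac\theta2\Big(\frac{2\|v\|^2}k+\upsilon^2\Big).$$
It remains to bound $E\langle q,\zeta_\perp\rangle$ when $k<d$ and $v\ne0$. Let $q_0=P(a+\theta\zeta_\parallel+\theta\zeta_\perp)-P(a)$. Monotonicity gives $v^\top\nabla P\,v\ge0$, so $\operatorname{tr}(\Pi\nabla P)\le r$. Gaussian integration by parts, conditional on $g$, yields
$$E\langle q_0,\zeta_\perp\rangle=\theta E\big[\varsigma^2\operatorname{tr}\big(\Pi\nabla P(a+\theta\zeta_\parallel+\theta\zeta_\perp)\big)\big]\le\theta r\|v\|^2/k.$$
Since $\|q-q_0\|\le\theta\|e\|$, we also have
$$E\langle q-q_0,\zeta_\perp\rangle\le\theta\Big(\frac{E\|\zeta_\perp\|^2}{d}+\frac{d\upsilon^2}4\Big)\le\theta\Big(\frac{\|v\|^2}k+\frac{d\upsilon^2}4\Big).$$
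Adding the three bounds proves (5). Firm nonexpansiveness gives $\|q\|^2\le\theta\langle q,\zeta\rangle$, which with (5) proves (6). ∎

**Lemma A.2.** *For $t>0$, the map $P_t=I-(I+tF)^{-1}$ is $C^1$ and firmly nonexpansive, and $\operatorname{tr}\nabla P_t\le t\tau$.*

*Proof.* The map $F$ is continuous and monotone. By Minty's theorem its resolvent is defined everywhere, and both the resolvent and $P_t$ are firmly nonexpansive. By the inverse function theorem, $\nabla P_t=tA(I+tA)^{-1}$, where $A$ is $\nabla F$ at the resolvent point. Monotonicity gives $\|(I+tA)^{-1}\|\le1$. Hence $\operatorname{tr}\nabla P_t\le t\|A\|_*\le t\tau$. ∎

**Corollary A.3.** *Put $\mathcal E=(\eta\tau+2)\|v\|^2/k+d\upsilon^2$. For every $a$,*
$$\eta^2E\|F(a+\zeta)-F(a)\|^2\le4\mathcal E,\qquad \eta E\langle F(a+\zeta),\zeta\rangle\le3\mathcal E.$$

*Proof.* Put $a'=a+\eta F(a)$ and $q=P_\eta(a'+\zeta)-P_\eta(a')$. Then $P_\eta(a')=\eta F(a)$ and $\eta F(a+\zeta-q)=\eta F(a)+q$. Consequently $\eta\|F(a+\zeta)-F(a)\|\le(1+\eta L)\|q\|=\frac54\|q\|$. The first claim follows from (6) and Lemma A.2. The second follows from the first and from (5) with $P=\eta F$. ∎

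## Appendix B. A Recursion Relationship for the Nested Algorithm

Fix an epoch. Suppose that the averaged oracle $\frac1m\sum_i\mathcal G_i(z)$ is unbiased, with variance at most
$$s(z)=\hat\sigma^2+\hat\ell^2\|z-\tilde z\|^2,\qquad\text{where }256H\hat\ell^2\le L^2.\tag{7}$$
The point $\tilde z$ is fixed during the epoch. By (2),
$$2^J\eta^2\hat\ell^2\le\alpha^2/64.\tag{8}$$
Define
$$\phi_w(z)=\langle F(w),z-w\rangle+\mu\|z-w\|^2,\qquad V_j(c)=6\cdot2^j\eta^2s(c)+29(2^{j+1}-1)\Lambda d\upsilon^2.$$
The function $\phi_w$ is convex. Strong monotonicity says that $\phi_w(z)\le\langle F(z),z-w\rangle$.

**Lemma B.1.** *Let $0\le j\le J$, and let $\Delta$ be the average output of $\mathrm{NEG}(j,c)$. There is a vector $u=u_j(c)$ such that, for every $w\in\mathbb R^d$,*
$$2\langle E\Delta,c-w\rangle+(1+\alpha)E\|\Delta\|^2+2\eta_j\phi_w(c+u)+\frac\alpha2\|u\|^2\le V_j(c).\tag{9}$$

*Proof.* We use induction on $j$. All second moments below are finite, because $F$ and $\sqrt s$ grow at most linearly.

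**Base case.** Write $z=c+v+\zeta$ as in Algorithm 1. Put $h=\eta F(z)$ and $u=Ev$. Then $E\Delta=-Eh$, $Ez=c+u$ and $E\|\Delta\|^2\le E\|h\|^2+\eta^2Es(z)$. Jensen's inequality and strong monotonicity give
$$\eta\phi_w(c+u)\le E\langle h,c-w\rangle+E\langle h,v+\zeta\rangle.$$
From $\|h\|^2\le2\|h+v\|^2+2\|v\|^2$ and $\alpha\le\frac18$, we get
$$2\langle h,v\rangle+(1+\alpha)\|h\|^2+\frac\alpha2\|v\|^2\le\frac54\|h+v\|^2-\frac{11}{16}\|v\|^2.$$
Since $\|u\|^2\le E\|v\|^2$, the left side of (9) is therefore at most
$$\frac54E\|h+v\|^2-\frac{11}{16}E\|v\|^2+2E\langle h,\zeta\rangle+\frac98\eta^2Es(z).\tag{10}$$

Let $\mathcal E=\frac{\alpha^2}{112}E\|v\|^2+d\upsilon^2$, and split
$$h+v=\eta\big(F(z)-F(c+v)\big)+\eta\big(F(c+v)-F(c)\big)+\big(v+\eta F(c)\big).$$
Apply Corollary A.3 conditionally on $v$, with $a=c+v$, and use (3). This gives
$$E\|h+v\|^2\le3\Big(4\mathcal E+\frac1{16}E\|v\|^2+\eta^2s(c)\Big),\qquad E\langle h,\zeta\rangle\le3\mathcal E.$$
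By (3) and (4), $Es(z)\le2s(c)+\hat\ell^2\big((2+2^{J+1})E\|v\|^2+\upsilon^2\big)$. Using (8), we conclude that (10) is at most
$$\Big(\frac{21\alpha^2}{112}+\frac{9\alpha^2}{128}-\frac{29}{64}\Big)E\|v\|^2+6\eta^2s(c)+22d\upsilon^2\le V_0(c).$$

**Inductive step.** Assume (9) at a level $j<J$, and consider $\mathrm{NEG}(j+1,c)$. Write $c'=c+\Delta_1+\zeta$, $u_1=u_j(c)$ and $u_2=u_j(c')$. Let $E'$ denote expectation conditional on everything before the second call, and put $\bar\Delta_2=E'\Delta_2$.

*Step 1: Bounding the correlation between the sketch error and the second call.* Let $K=6/\alpha$, and define
$$p=P_{\eta_j}(c'+K\zeta),\qquad w'=c'+K\zeta-p.$$
Then $\eta_jF(w')=p$ and $c'-w'=p-K\zeta$. The point $w'$ is determined before the second call, so (9) applies to that call with comparison point $w'$. Dropping nonnegative terms and using $E'\|\Delta_2\|^2\ge\|\bar\Delta_2\|^2$ gives
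$$2\langle\bar\Delta_2,p-K\zeta\rangle+\|\bar\Delta_2\|^2+2\langle p,p-K\zeta+u_2\rangle\le V_j(c').$$
The terms without $K$ sum to $\|\bar\Delta_2+p\|^2+\|p+u_2\|^2-\|u_2\|^2$. Dividing by $K$, we obtain
$$-2\langle\bar\Delta_2,\zeta\rangle\le2\langle p,\zeta\rangle+\frac\alpha6\big(\|u_2\|^2+V_j(c')\big).\tag{11}$$
Apply (6) conditionally on the first call, with $P=P_{\eta_j}$, $a=c+\Delta_1$ and $\theta=K+1\le7/\alpha$. By Lemma A.2 and (3),
$$2E\langle p,\zeta\rangle\le\frac\alpha4E\|\Delta_1\|^2+28\Lambda d\upsilon^2.\tag{12}$$

*Step 2: Bounding the oracle noise.* By (3), (4) and Young's inequality,
$$Es(c')\le(1+\alpha)s(c)+\hat\ell^2\big((1+\alpha^{-1}+2^{J-j+1})E\|\Delta_1\|^2+\upsilon^2\big).$$
By (8),
$$6\cdot2^j\eta^2\hat\ell^2(1+\alpha^{-1}+2^{J-j+1})\le\frac{6\alpha^2}{64}(3+\alpha^{-1})\le\frac\alpha7.$$
Hence
$$\Big(1+\frac\alpha6\Big)EV_j(c')\le\Big(1+\frac\alpha6\Big)(1+\alpha)V_j(c)+\frac\alpha4E\|\Delta_1\|^2+\upsilon^2.\tag{13}$$

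*Step 3: Combining the two calls.* Define $u=\frac12(u_1+E\Delta_1+Eu_2)$. Since $E\zeta=0$, convexity gives
$$\phi_w(c+u_1)+E\phi_w(c'+u_2)\ge2\phi_w(c+u).$$
Add three inequalities: (9) for the first call at $w$, (9) for the second call at $w$, and (11). The terms $\langle\bar\Delta_2,\zeta\rangle$ cancel. Take expectations, drop $\alpha E\|\Delta_2\|^2$, and use (12) and (13). With $\Sigma=\Delta_1+\Delta_2$, the result is
$$2\langle E\Sigma,c-w\rangle+E\|\Sigma\|^2+4\eta_j\phi_w(c+u)+\Gamma\le\Big[1+\Big(1+\frac\alpha6\Big)(1+\alpha)\Big]V_j(c)+29\Lambda d\upsilon^2,\tag{14}$$
where
$$\Gamma=\frac\alpha2\|u_1\|^2+\frac\alpha2E\|\Delta_1\|^2+\frac\alpha3E\|u_2\|^2.$$
By Cauchy–Schwarz, $4\|u\|^2\le(\frac2\alpha+\frac2\alpha+\frac3\alpha)\Gamma$. Since $\omega\ge\frac89$, this gives $\omega\Gamma\ge\frac\alpha2\|u\|^2$.

Finally, multiply (14) by $\omega$. The output is $\Delta=\omega\Sigma$, so $\omega\|\Sigma\|^2=(1+\alpha)\|\Delta\|^2$. Also $4\omega\eta_j=2\eta_{j+1}$. The coefficient of $V_j(c)$ becomes $\omega+1+\alpha/6\le2$, and $2V_j(c)+29\Lambda d\upsilon^2=V_{j+1}(c)$. This proves (9) at level $j+1$. ∎

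**Corollary B.2.** *Under (7), and conditionally on $z_t$,*
$$E\|z_{t+1}-z^\star\|^2\le\Big(1-\frac{2^J}{50\kappa_f}\Big)\|z_t-z^\star\|^2+2^J\Big(\frac{3s(z_t)}{8L^2}+60\Lambda d\upsilon^2\Big).\tag{15}$$
*An epoch makes $2^{J+1}$ oracle queries per node and $2^{J+1}$ calls to COMM. Its traffic is $\mathcal O(2^J\Lambda^3d/S)$.*

*Proof.* Put $a=z_t-z^\star$ and $\beta=2\eta_J\mu$. Inequality (9) with $j=J$ and $w=z^\star$ gives
$$E\|a+\Delta\|^2\le\|a\|^2-\beta\|a+u\|^2-\frac\alpha2\|u\|^2+V_J(z_t).$$
By (2), $2^J/(2e\kappa_f)\le\beta\le4\alpha$. Minimizing over $u$ shows that
$$\beta\|a+u\|^2+\frac\alpha2\|u\|^2\ge\frac{\beta\alpha}{2\beta+\alpha}\|a\|^2\ge\frac\beta9\|a\|^2\ge\frac{2^J}{50\kappa_f}\|a\|^2.$$
The last call to COMM adds at most $\upsilon^2$, which proves (15).

The base calls use $2^J$ sketches of size $k_0$. For each $j<J$ there are $2^{J-j-1}$ further sketches of size $k_j=2^jk_0$. The last call has size $d\le2^Jk_0$. The total size is at most $(2+J/2)2^Jk_0=\mathcal O(2^J\Lambda^3d/S)$. ∎

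## Appendix C. Proofs for the General Stochastic Setting

Write $r_t=E\|z_t-z^\star\|^2$, $\rho=2^J/(100\kappa_f)$ and $\epsilon_t=R^2(1-\rho/2)^t$. Let $T$ be the first index with $\epsilon_T\le\epsilon$, and take
$$B_t=\Big\lceil\max\Big\{1,\ \frac{256\ell^2}{mL\mu},\ \frac{75\sigma^2}{mL\mu\epsilon_t}\Big\}\Big\rceil.$$

**Proof of Theorem 4.1.** Condition (7) holds with $\tilde z=z^\star$, $\hat\ell^2=L\mu/256$ and $\hat\sigma^2=L\mu\epsilon_t/75$, because $H\le\kappa_f$. Substituting in (15) gives
$$r_{t+1}\le(1-\rho)r_t+\frac\rho2\epsilon_t.$$
By induction $r_t\le\epsilon_t$, so $r_T\le\epsilon$.

We have $T\le1+(2/\rho)\log(R^2/\epsilon)$ and $2^J\le\kappa_f$. Hence $2^JT=\mathcal O(\kappa_f\mathcal L)$. Since $\kappa_f/S=\bar\kappa_f$, Corollary B.2 gives the stated number of calls and the stated traffic. Each node draws $2^{J+1}\sum_{t<T}B_t$ samples. The sample bound follows from $\sum_{t<T}\epsilon_t^{-1}\le2/(\rho\epsilon)$. ∎

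**Proof of Corollary 4.2.** The spanning tree has height at most $D$. With pipelining, summing a vector of length $k$ and returning the sum takes $\mathcal O(D+k/b)$ rounds. Summing over the calls gives the first claim.

A scaled Chebyshev polynomial $\pi$ of degree $\mathcal O(\sqrt{\kappa_g}\log m)$ has $\pi(0)=1$ and $|\pi|<1/m$ on the nonzero spectrum of $I-W$. Every entry of $\pi(I-W)$ is then positive. Hence $D\le\deg\pi$. ∎

**Proof of Corollary 4.3.** Take $\gamma^2=\epsilon/(3000\kappa_f\Lambda d^2)$. With $s=0$, (15) reads $r_{t+1}\le(1-2\rho)r_t+2\rho\epsilon$. Hence $r_T\le2\epsilon$, and $r_t\le2R^2$ for all $t$.

It remains to bound the transmitted integers. We have $V_j\le R^2$ and $\upsilon^2\le R^2$. Inequality (9) at $w=z^\star$ gives $E\|c+\Delta_1-z^\star\|^2\le\|c-z^\star\|^2+R^2$, and hence $E\|\Delta_1\|^2\le4\|c-z^\star\|^2+2R^2$. By (4),
$$E\|c'-z^\star\|^2+R^2\le10d\,(\|c-z^\star\|^2+R^2).$$
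The same bound holds for the point $z$ of a base call, where $\|v\|\le\|c-z^\star\|/4$. Every query point therefore has mean squared distance at most $3R^2(10d)^{J+1}$ from $z^\star$.

Each vector passed to COMM by node $i$ combines at most $2^J$ values of $F_i$, with coefficients of magnitude at most $\eta$. Thus every transmitted integer has root mean square at most $m\big(1+2^JMR(10d)^{J+1}/\gamma\big)$. An integer $N$ has a self-delimiting code of length $\mathcal O(\log(2+|N|))$. Jensen's inequality and $J\le\log_2d$ complete the proof. ∎

## Appendix D. Proofs for the Finite Sum Setting

**Proof of Theorem 5.1.** By independence, the averaged oracle has variance at most $\frac{\ell^2}{mB}\|z-z_t\|^2$. By the choice of $B$, condition (7) holds with $\tilde z=z_t$ and $\hat\sigma=0$. Then $s(z_t)=0$, so (15) shows that $T=\lceil50\kappa_f2^{-J}\log(R^2/\epsilon)\rceil$ epochs suffice.

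An epoch costs each node at most $n+4\cdot2^JB$ component gradients. By (2), the total is
$$\mathcal O\Big(\Big(\frac{n\kappa_f\Lambda^2}{H}+\kappa_f+\frac{\kappa_fH\ell^2}{mL^2}\Big)\mathcal L\Big).$$
The choices of $H$ and $S$ give
$$\frac{\kappa_f}H\le1+\frac{\ell}{\mu\sqrt{mn}},\qquad \frac{\kappa_fH\ell^2}{mL^2}\le\sqrt{\frac nm}\,\frac\ell\mu,\qquad \frac{\kappa_f}S\le\bar\kappa_f+\frac{\ell}{\mu\sqrt{mn}}.$$
The first two inequalities give the gradient bound. The number of calls and the traffic follow from Corollary B.2 and the third inequality. ∎

## Appendix E. Proofs for the Minimization Setting

In this appendix we replace (1) by
$$J=\lceil\log_2(17\sqrt{\kappa_f})\rceil,\quad \alpha=\frac1J,\quad \omega=\frac1{1+\alpha},\quad a_j=\frac{(2\omega)^j}{2\sqrt{L\mu}},\quad k_j=2^j\Big\lceil\frac{6J\tau}{\sqrt{L\mu}}\Big\rceil.$$

> **Algorithm 3: NAG$(j,x,c,A)$.** It returns a common point $x^+$ and local vectors $\Delta^i$.
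>
> *If $j=0$:*
> 1. $\theta=a_0/(A+a_0)$ and $\hat x=(1-\theta)x+\theta c$.
> 2. $\Delta^i=-a_0\nabla f_i(\hat x)$.
> 3. $x^+=\hat x+\theta\,\mathrm{COMM}_{k_0}(\Delta)$.
>
> *If $j\ge1$:*
> 1. $(x_1,\Delta_1)=\mathrm{NAG}(j-1,x,c,A)$.
> 2. $(x_2,\Delta_2)=\mathrm{NAG}(j-1,\,x_1,\,c+\mathrm{COMM}_{k_{j-1}}(\Delta_1),\,A+a_{j-1})$.
> 3. $\Delta^i=\omega(\Delta_1^i+\Delta_2^i)$.
> 4. $x^+=\big((1-\omega)Ax+\omega(A+2a_{j-1})x_2\big)/(A+a_j)$.

The map $\nabla f/L$ is firmly nonexpansive, and its divergence is at most $\tau/L$. Convexity, (6) and $\tau\ge L$ give, for fixed $a$,
$$Ef(a+\theta\zeta)\le f(a)+\theta E\langle\nabla f(a+\theta\zeta),\zeta\rangle\le f(a)+6\theta^2\tau\|v\|^2/k.\tag{16}$$

**Lemma E.1.** *For $A\ge1/\mu$ and every $w$, the output of $\mathrm{NAG}(j,x,c,A)$ satisfies*
$$2\langle E\Delta,c-w\rangle+(1+\alpha)E\|\Delta\|^2+2(A+a_j)Ef(x^+)\le2Af(x)+2a_jf(w).\tag{17}$$

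*Proof.* For $j=0$, convexity at $\hat x$ gives
$$(A+a_0)f(\hat x)+\langle\Delta,c-w\rangle\le Af(x)+a_0f(w).$$
Smoothness and (16) give
$$(A+a_0)\big(Ef(x^+)-f(\hat x)\big)\le\Big(-1+\frac{a_0^2}{A}\Big(\frac L2+\frac{6\tau}{k_0}\Big)\Big)\|\Delta\|^2\le-\frac34\|\Delta\|^2.$$
Here we used $k_0\ge12\tau/L$ and $a_0^2L/A\le\frac14$. Since $\alpha\le\frac12$, the two inequalities imply (17).

For the step from $j$ to $j+1$, let $\zeta$ be the error in the sketch of $\Delta_1$. Apply (17) to the first call at $w$, and conditionally to the second call at $w+\zeta$. By (16) and $12a_j\tau/k_j\le\alpha$,
$$2a_jEf(w+\zeta)\le2a_jf(w)+\alpha E\|\Delta_1\|^2.$$
Adding these bounds gives, with $\Sigma=\Delta_1+\Delta_2$,
$$2\langle E\Sigma,c-w\rangle+E\|\Sigma\|^2+2(A+2a_j)Ef(x_2)\le2Af(x)+4a_jf(w).$$
Multiply by $\omega$ and add $2(1-\omega)Af(x)$ to both sides. Convexity of $f$ then gives (17) at level $j+1$. ∎

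**Proof of Theorem 6.1.** Apply (17) with $j=J$, $c=x$, $A=1/\mu$ and $w=x^\star$. The first two terms sum to at least $-\|x-x^\star\|^2\ge-2A(f(x)-f^\star)$. Also $a_J\ge17/(2e\mu)\ge3A$. Therefore
$$Ef(x^+)-f^\star\le\tfrac12(f(x)-f^\star).$$
This call uses $\mathcal O(\sqrt{\kappa_f})$ gradients and calls to COMM. Its traffic is $\mathcal O(J2^Jk_0)=\mathcal O(d\bar\kappa_f\log^2(2\kappa_f))$.

We now use the accelerated proximal point theorem of [16]. Let $\lambda\ge2\mu$. Suppose that a routine started at any $x_0$ reduces the expected optimality gap of $f+\frac\lambda2\|\cdot-x_0\|^2$ by the factor $4((2\lambda+\mu)/\mu)^{3/2}$. The theorem states that $\mathcal O(\sqrt{\lambda/\mu}\log\frac2\epsilon)$ runs then reduce the expected gap of $f$ to $\epsilon$ times its initial value. Between runs, the method only forms linear combinations of earlier points, which needs no communication.

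Take $\lambda=2\bar L$. Each subproblem satisfies our assumptions with constants $\mu+\lambda$, $\bar L+\lambda$ and $L+\lambda$. Its condition number is $\mathcal O(L/\bar L)$, and its mean condition number is at most $3/2$. One run consists of $\mathcal O(\log(2\bar\kappa_f))$ calls to Algorithm 3. Each call uses $\mathcal O(\sqrt{L/\bar L})$ gradients and has traffic $\mathcal O(d\log^2(2L/\bar L))$. Multiplying by the $\mathcal O(\sqrt{\bar\kappa_f}\log\frac2\epsilon)$ runs proves the theorem. ∎

## Appendix F. Discussion on the Analysis Techniques

Several ingredients come from earlier work:

- The shared Gaussian sketch is that of [7].
- Replacing a sketched increment by the true one is a form of error feedback [10]. The dyadic schedule resembles tree aggregation in private counting [11].
- Multiplication by $\omega$ is Krasnosel'skii–Mann averaging, used for games under the name Lookahead [12].
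- Inequality (9) is an in-expectation relative of the hybrid proximal extragradient condition [13].
- Lemma A.1 rests on Stein's identity [14].

The new step is (11). The second recursive call makes many nonlinear, adaptive queries after the sketch error $\zeta$ is drawn. Bounding its correlation with $\zeta$ by Cauchy–Schwarz would bring back the factor $d$. Instead we apply the induction hypothesis a second time, at a resolvent point displaced along $\zeta$. This reduces the correlation for the whole call to that of a single resolvent, whose divergence is controlled by the nuclear norm. For this reason the proof needs no relation between the Hessians at different points.
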